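\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\llog}{llog}

\title{One Grid Suffices: A Short Proof of\\ Trajectory-Adaptive Certificates for SGD}
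\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) can be stopped safely at a data-dependent time if it comes with a computable error bound that holds at all iterations at once. For strongly convex objectives, Aolaritei, L\'evy, Bach and Jordan constructed bounds of this kind that respond to the observed gradients and decay like $(\log\log t)/t$. Their proof stitches a two-parameter family of truncated supermartingales and derives the rate by induction over the iterations. We give a shorter proof for exactly the same bounds. The concentration inequality follows from a single sequence of bets, of sizes $1/2,1/4,1/8,\dots$, each discarded when the range of the increments outgrows it. The rate follows, with no induction, from a scalar inequality of the form $y^2\le Cy^{3/2}$. The only concentration result we quote is Ville's inequality. The argument also removes an integrability hypothesis and covers the minibatch and sub-Gaussian variants.
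\end{abstract}

\section{Introduction}
\label{sec:intro}

Every run of a stochastic gradient method has to end, and the moment is usually chosen by watching the run. An error bound for a horizon fixed beforehand says nothing about a moment chosen in this way. What is needed is a bound that can be computed from the trajectory and that, with high probability, never fails.

Aolaritei, L\'evy, Bach and Jordan \cite{ALBJ} supplied such bounds for strongly convex SGD. Their main result is a pair of empirical Bernstein certificates, one for the distance to the optimizer and one for suboptimality. Both are driven by the observed gradient norms, and both decay like $(\log\log t)/t$ in the worst case.

Two features of the problem account for the length of their proof. The noise increments have a range that grows with time, which leads to a union bound over pairs consisting of a variance scale and a range scale. Moreover, each certificate is computed from all the earlier ones, which leads to an induction in which a guessed rate must be carried through the variance, the range and an iterated logarithm. This paper is about the following question.

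\begin{center}
\emph{Must the variance and the range be tracked separately?}
\end{center}

They need not be, in either half of the proof. For concentration it is enough to index the supermartingales by the size of the bet. For the rate it is enough to bound the range at one fixed time in terms of itself.

\subsection{Problem formulation}

We use the setting of \cite{ALBJ}. A differentiable function $f$ is to be minimized over a closed convex set $\cX\subseteq\R^d$.

\begin{assumption}[Strong convexity]
\label{as:convex}
For some $\mu>0$ and all $x,y\in\cX$,
\[
 f(y)\ge f(x)+\inner{\nabla f(x)}{y-x}+\tfrac{\mu}{2}\norm{y-x}^2 .
\]
\end{assumption}

Write $x^\star$ for the minimizer and $\Pi_\cX$ for the Euclidean projection. Starting at $x_1\in\cX$, projected SGD computes
\[
 x_{t+1}=\Pi_\cX(x_t-\eta_tg_t).
\]
Let $\cF_t\coloneqq\sigma(x_1,g_1,\dots,g_t)$, and fix a deterministic integer $t_0\ge1$.

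\begin{assumption}[Stepsizes]
\label{as:step}
Each $\eta_t$ is $\cF_{t-1}$-measurable, and $0<\eta_t<1/(2\mu)$ for $t\ge t_0$.
\end{assumption}

\begin{assumption}[Stochastic gradients]
\label{as:grad}
For $t\ge t_0$:
\begin{itemize}
\item[(i)] \emph{Unbiasedness:} $\E[g_t\mid\cF_{t-1}]=\nabla f(x_t)$.
\item[(ii)] \emph{Boundedness:} $\norm{g_t}\le G$, where $G$ is a constant.
\end{itemize}
\end{assumption}

We are also given an $\cF_{t_0-1}$-measurable bound $R_0\ge\norm{x_{t_0}-x^\star}^2$; one may always take $R_0=G^2/\mu^2$. A quantity is \emph{observable} if it can be computed from $\mu$, $G$, $R_0$ and the trajectory so far.

\begin{definition}[Upper confidence sequence]
A process $\{U_t\}$ is an upper confidence sequence for $\{Q_t\}$ at level $1-\alpha$ if $\Prob(\forall t\ge t_0:\ Q_t\le U_t)\ge1-\alpha$.
\end{definition}

If we stop the first time that $U_t\le\varepsilon$, the probability of stopping with $Q_t>\varepsilon$ is at most $\alpha$. Two choices of $Q_t$ are of interest.

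\medskip
\noindent\textbf{Squared distance.} For the last iterate, the target is $Z_t\coloneqq\norm{x_t-x^\star}^2$.

\medskip
\noindent\textbf{Weighted suboptimality.} With $S_t\coloneqq\sum_{s=t_0}^ts$, the target is
\[
 \bar F_t\coloneqq\frac1{S_t}\sum_{s=t_0}^ts\bigl(f(x_s)-f(x^\star)\bigr).
\]
By Jensen's inequality it dominates $f(\bar x_t)-f(x^\star)$, where $\bar x_t\coloneqq S_t^{-1}\sum_{s=t_0}^tsx_s$.

\subsection{Contributions}

The certificates and their guarantees are due to \cite{ALBJ}. Our contribution is the proof, which has the following parts.

\begin{itemize}
\item[(i)] \textbf{Concentration from one grid.}
Theorem~\ref{thm:eb} is the empirical Bernstein inequality of \cite[Theorem~3.3]{ALBJ}, with identical constants. The original proof begins with a sharp exponential inequality, established by a sign analysis. It then builds a truncated process for every range scale and tunes a parameter for every pair of scales. We use the untuned bets $2^{-j}$ and bound one integral.

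\item[(ii)] \textbf{Coverage of both certificates.}
Theorems~\ref{thm:dist} and~\ref{thm:sub} are \cite[Theorems~3.5 and~3.8]{ALBJ}. Here we keep the recursive idea of that paper, but omit its intermediate, unobservable confidence sequences. Its integrability condition on the stepsizes is not needed.

\item[(iii)] \textbf{Rates without induction.}
Propositions~\ref{prop:dist} and~\ref{prop:sub} contain \cite[Propositions~3.6 and~3.9]{ALBJ}, including the estimates of order $t^{-3/2}$ for the range terms. Both come from one short estimate of the boundary. The same calculation handles both standard stepsize schedules. It therefore also proves \cite[Remark~3.7]{ALBJ}, which the suboptimality rate relies on and whose proof is omitted there.

\item[(iv)] \textbf{Extensions.}
Small changes give the minibatch and sub-Gaussian certificates of \cite{ALBJ}. The proof of Theorem~\ref{thm:eb} also yields a smaller boundary, with one iterated logarithm in place of two (Remark~\ref{rem:onelog}).
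\end{itemize}

\subsection{Related work}

We describe first the sources of the probabilistic argument and then those of the optimization argument.

\medskip
\noindent\textbf{Time-uniform concentration and betting.}
The maximal inequality we use is Ville's \cite{Ville}. Union bounds over geometric scales go back at least to Darling and Robbins \cite{DR}. Howard et al.\ \cite{HRMS} developed them into the stitching method and proved an empirical Bernstein bound for a fixed range. Both \cite{HRMS} and \cite{ALBJ} rest on a pointwise inequality of Fan, Grama and Liu \cite{FGL}, of which \eqref{eq:log} below is a weaker form. Products $\prod_s(1+\lambda H_s)$, with a quadratic lower bound on their logarithm, are standard in online learning \cite{CMS} and in inference by betting \cite{WR}. Orabona \cite{Orabona} mixes them to obtain an empirical law of the iterated logarithm for a fixed range. Coelho \cite{Coelho} uses a grid of stakes with predictable ranges to compare forecasts.

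The closest precedent for our grid is the MetaGrad+C algorithm of Mhammedi, Koolen and van Erven \cite{MKE}. It puts weights $1/((i+1)(i+2))$ on a dyadic grid of learning rates and removes a rate once the observed range makes it too large. We apply that device to supermartingales. What we add is the observation that it yields the two-scale boundary of \cite{ALBJ} with no loss in the constants.

\medskip
\noindent\textbf{Strongly convex SGD and stopping rules.}
The one-step inequality for projected SGD is classical \cite{NJLS}. The two ways in which we sum it come from Rakhlin, Shamir and Sridharan \cite{RSS} and from Lacoste-Julien, Schmidt and Bach \cite{LSB}. Bounding an error in terms of itself is a familiar step in high-probability analyses of SGD \cite{HLPR,CH}; here it is applied to the certificate. Time-uniform rates that do not depend on the trajectory appear in \cite{CFW,PRS}.

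The trajectory-adaptive approach was introduced by Aolaritei and Jordan \cite{AJ}, sharpened under strong convexity in \cite{ALBJ}, and carried over to Muon in \cite{ADHR}. The last paper also reports work (its reference~6) that develops betting-based bounds for other iterative algorithms. We have not examined that work and make no comparison with it.

\subsection{Organization and notation}

\noindent\textbf{Organization.}
Section~\ref{sec:bounded} states the concentration inequality, the two certificates and their rates. Section~\ref{sec:ext} gives the extensions. Appendix~\ref{sec:proofs} contains the proofs.

\medskip
\noindent\textbf{Notation.}
Sums, products and maxima over $s\le t$ start at $s=t_0$. We write $a\vee b=\max\{a,b\}$, and $a\lesssim b$ means $a\le Cb$ for a \emph{universal} constant $C$. Inequalities between random variables hold almost surely, and $\alpha\in(0,1)$ throughout. A process is predictable if its value at time $t$ is $\cF_{t-1}$-measurable. For $x\ge1$ let $\llog x\coloneqq\log\log(ex)$. This function is increasing, and for $x,y\ge1$,
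\begin{equation}
\label{eq:llog}
 \llog(xy)\le\llog x+\llog y,\qquad 0\le\llog x\le\log x\le\sqrt x .
\end{equation}
Ville's inequality \cite{Ville} states that a nonnegative supermartingale $\{M_t\}$ with initial value $1$ satisfies $\Prob(\exists t:\ M_t\ge1/\delta)\le\delta$ for each $\delta>0$.

\section{Confidence Sequences under Bounded Gradients}
\label{sec:bounded}

We start with the boundary of \cite{ALBJ}. For $x,v,c\ge0$, put
\[
 k(x)\coloneqq\lceil\log_2(x\vee1)\rceil,\qquad
 p(x)\coloneqq(k(x)+1)(k(x)+2),\qquad
 \Gamma_\alpha(v,c)\coloneqq\log\frac{p(v)p(c)}{\alpha}.
\]
The range term and the full boundary are
\[
 \fR_\alpha(v,c)\coloneqq2(c\vee1)\Gamma_\alpha(v,c),\qquad
 \fB_\alpha(v,c)\coloneqq2\sqrt{(v\vee1)\Gamma_\alpha(v,c)}+\fR_\alpha(v,c).
\]
These functions are nondecreasing in $v$ and in $c$.

To see why one grid suffices, suppose that the increments have range $c\ge1$ and sum of squares $v\ge1$. A bet of size $1/r$, with $r>c$, whose log-wealth is at most $\Gamma$ bounds their centered sum by
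\[
 r\Gamma+\frac{v}{2(r-c)} .
\]
With $u=\sqrt{v/\Gamma}$, this is at most $2\sqrt{v\Gamma}+2c\Gamma$ for \emph{every} $r\in[c+u/2,\,2c+u]$. The right endpoint is twice the left, so a power of two is always available.

\begin{theorem}[Empirical Bernstein bound with a growing range]
\label{thm:eb}
Let $\{\cF_t\}_{t\ge t_0-1}$ be any filtration. Let $\{H_t\}_{t\ge t_0}$ be adapted, and suppose $|H_t|\le c_t$ for a finite predictable process $\{c_t\}$. Set
\[
 m_t\coloneqq\E[H_t\mid\cF_{t-1}],\qquad
 \overline H_t\coloneqq\sum_{s\le t}(H_s-m_s),\qquad
 W_t\coloneqq\sum_{s\le t}H_s^2,\qquad
 C_t\coloneqq\max_{s\le t}c_s .
\]
Then
\[
 \Prob\bigl(\forall t\ge t_0:\ \overline H_t\le\fB_\alpha(W_t,C_t)\bigr)\ge1-\alpha .
\]
\end{theorem}

We do not require $H_t$ to be integrable. In general $m_t$ means $(1+c_t)\E[H_t/(1+c_t)\mid\cF_{t-1}]$, which agrees with the usual conditional mean in the integrable case.

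\begin{remark}[One iterated logarithm]
\label{rem:onelog}
For $v,c\ge1$ let $n=\lfloor\log_2(2c+\sqrt v)\rfloor$. The proof of Theorem~\ref{thm:eb} works with $1\vee\log(n(n+1)/\alpha)$ in place of $\Gamma_\alpha(v,c)$, because the index $j$ that it selects is at most $n$. This quantity never exceeds $\Gamma_\alpha(v,c)$. When $v$ and $c$ grow like positive powers of $t$, it is asymptotic to $2\log\log t$, whereas $\Gamma_\alpha$ is asymptotic to $4\log\log t$. We keep $\Gamma_\alpha$ so that the certificates below are exactly those of \cite{ALBJ}. \hfill$\clubsuit$
\end{remark}

The rates need only one estimate of the boundary. It says that if the range exceeds a reference value by a factor $y$, then the boundary exceeds its own reference value by a factor of order at most $y^{3/2}$. Any exponent below $2$ would serve.

\begin{lemma}[Size of the boundary]
\label{lem:size}
Let $t,K,y\ge1$, let $L\ge1+\log(1/\alpha)+\llog t$ satisfy $\llog K\le2L$, and put $\Lambda\coloneqq\sqrt{tL}+L$. If $0\le c\le yK\Lambda$ and $0\le v\le tc^2$, then
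\[
 \fB_\alpha(v,c)\lesssim y^{3/2}K\Lambda^2,\qquad
 \fR_\alpha(v,c)\lesssim y^{3/2}K\Lambda L .
\]
\end{lemma}

For SGD, the arguments of the boundary are built from nonnegative weights $w=\{w_s\}$ and squared radii $R=\{R_s\}$:
\begin{equation}
\label{eq:VB}
 V_t(w,R)\coloneqq\sum_{s\le t}w_s^2\norm{g_s}^2R_s,\qquad
 B_t(w,R)\coloneqq G\max_{s\le t}w_s\sqrt{R_s}.
\end{equation}
Both are nondecreasing in $t$, and $V_t\le tB_t^2$, as Lemma~\ref{lem:size} requires.

\subsection{Squared distance of the last iterate}

Let $A_t\coloneqq\prod_{s\le t}(1-2\mu\eta_s)^{-1}$, so that $A_{t_0-1}=1$. The distance certificate $R_t=R_t(\alpha)$ is defined by $R_{t_0}\coloneqq R_0$ and
\begin{equation}
\label{eq:R}
 R_{t+1}\coloneqq\frac1{A_t}\Bigl[R_0+\sum_{s\le t}A_s\eta_s^2\norm{g_s}^2+\fB_\alpha(V_t,B_t)\Bigr],
 \qquad t\ge t_0,
\end{equation}
where $V_t=V_t(w,R)$ and $B_t=B_t(w,R)$ use the weights $w_s=2A_s\eta_s$. The right-hand side involves $R_s$ only for $s\le t$. Hence $R_{t+1}$ is well defined, and it is observable at time $t$. In \cite{ALBJ} it is denoted $\widehat U^{\mathrm{dist,EB}}_{t+1}(\alpha)$.

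\begin{theorem}[Observable confidence sequence for the squared distance]
\label{thm:dist}
Under Assumptions~\ref{as:convex}--\ref{as:grad},
\[
 \Prob\bigl(\forall t\ge t_0:\ Z_t\le R_t(\alpha)\bigr)\ge1-\alpha .
\]
\end{theorem}

For the rate we consider the two standard schedules
\[
 \text{(S1)}\quad\eta_t=\frac1{\mu t},\ \ t_0=3;
 \qquad\qquad
 \text{(S2)}\quad\eta_t=\frac2{\mu(t+1)},\ \ t_0=4.
\]
Define
\[
 \kappa\coloneqq1+\frac{G^2}{\mu^2},\qquad
 L_t(\alpha)\coloneqq1+\log\frac1\alpha+\llog t+\llog\kappa,\qquad
 q_t\coloneqq\frac{L_t(\alpha)}t .
\]

\begin{proposition}[Decay rate of the distance certificate]
\label{prop:dist}
Under Assumptions~\ref{as:convex}--\ref{as:grad}, suppose $R_0\le G^2/\mu^2$ and use (S1) or (S2). Then, for all $t\ge t_0$,
\[
 R_t(\alpha)\lesssim\kappa\,(q_t+q_t^2),\qquad
 \frac{\fR_\alpha(V_t,B_t)}{A_t}\lesssim\kappa\,(q_t^{3/2}+q_t^2).
\]
\end{proposition}

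Once $L_t(\alpha)\le t$, the two bounds reduce to $\kappa q_t$ and $\kappa q_t^{3/2}$. No induction is needed because the bracket in \eqref{eq:R} is nondecreasing in $t$. Its current value therefore controls all the earlier radii from which it was computed.

\subsection{Suboptimality of the weighted average}

Now take $t_0\ge4$ and $\eta_t=2/(\mu(t+1))$ for $t\ge t_0$. Let $V_t'$ and $B_t'$ be the quantities \eqref{eq:VB} for the weights $w_s=s$ and the radii $R_s(\alpha/2)$. The suboptimality certificate is the observable process
\begin{equation}
\label{eq:U}
 U_t(\alpha)\coloneqq\frac1{S_t}\Bigl[\frac1\mu\sum_{s\le t}\norm{g_s}^2+\frac{\mu t_0(t_0-1)}4R_0+\fB_{\alpha/2}(V_t',B_t')\Bigr],
\end{equation}
denoted $\widehat U_t^{\mathrm{sub,EB}}(\alpha)$ in \cite{ALBJ}.

\begin{theorem}[Observable confidence sequence for the suboptimality]
\label{thm:sub}
Under Assumptions~\ref{as:convex}--\ref{as:grad} and with these stepsizes,
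\[
 \Prob\bigl(\forall t\ge t_0:\ f(\bar x_t)-f(x^\star)\le\bar F_t\le U_t(\alpha)\bigr)\ge1-\alpha .
\]
\end{theorem}

The rate is expressed through
\[
 \kappa'\coloneqq1+\mu\kappa,\qquad
 L_t'\coloneqq L_t(\alpha/2)+\llog\kappa',\qquad
 \rho_t\coloneqq\frac{L_t'}t .
\]

\begin{proposition}[Decay rate of the suboptimality certificate]
\label{prop:sub}
Under Assumptions~\ref{as:convex}--\ref{as:grad}, suppose $R_0\le G^2/\mu^2$ and use (S2). Then, for all $t\ge4$,
\[
 U_t(\alpha)\lesssim\kappa'(\rho_t+\rho_t^2),\qquad
 \frac{\fR_{\alpha/2}(V_t',B_t')}{S_t}\lesssim\kappa'(\rho_t^{3/2}+\rho_t^2).
\]
\end{proposition}

\section{Minibatch and Sub-Gaussian Extensions}
\label{sec:ext}

The remaining observable certificates of \cite{ALBJ} differ from \eqref{eq:R} and \eqref{eq:U} in how the noise is bounded. Section~\ref{sec:bounded} does not depend on them.

Suppose first that iteration $t$ draws $g_t^{(1)},\dots,g_t^{(b)}$, which are conditionally independent given $\cF_{t-1}$ and each satisfy Assumption~\ref{as:grad}. The filtration records all of them, and the update uses their mean $\bar g_t$. Let $\widehat\Sigma_t\coloneqq b^{-1}\sum_ig_t^{(i)}(g_t^{(i)})^\top$, with largest eigenvalue $\lambda_{\max}(\widehat\Sigma_t)$. The next result contains \cite[Proposition~4.1, Corollaries~4.3 and~4.4]{ALBJ}.

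\begin{corollary}[Minibatches]
\label{cor:mb}
\leavevmode
\begin{itemize}
\item[(i)] Theorem~\ref{thm:eb} holds when time $t$ contributes $b$ increments $H_t^{(i)}$, conditionally independent given $\cF_{t-1}$ and bounded in absolute value by $c_t$, with $\overline H_t$ and $W_t$ summed over all increments.
\item[(ii)] Theorems~\ref{thm:dist} and~\ref{thm:sub} hold for minibatch SGD after the following substitutions. In \eqref{eq:VB}, replace $\norm{g_s}^2$ by $b\lambda_{\max}(\widehat\Sigma_s)$. In \eqref{eq:R} and \eqref{eq:U}, replace $g_s$ by $\bar g_s$ and $\fB$ by $\fB/b$.
\end{itemize}
\end{corollary}

Return now to one gradient per step. In place of Assumption~\ref{as:grad}(ii), suppose that for a known $\sigma$,
\begin{equation}
\label{eq:subg}
 \E\bigl[e^{\inner{a}{g_t-\nabla f(x_t)}}\mid\cF_{t-1}\bigr]\le e^{\sigma^2\norm a^2/2}
 \qquad\text{for all }a\in\R^d,\ t\ge t_0 .
\end{equation}
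Let $\fH_\alpha(v)\coloneqq\sqrt{(v\vee1)\log(p(v)/\alpha)}$. The next result contains \cite[Theorems~2.3 and~2.8, Propositions~2.4 and~2.9]{ALBJ}.

\begin{corollary}[Sub-Gaussian noise]
\label{cor:subg}
In this setting, Theorems~\ref{thm:dist} and~\ref{thm:sub} hold with the boundary terms in \eqref{eq:R} and \eqref{eq:U} replaced, respectively, by
\[
 4\,\fH_\alpha\Bigl(\sigma^2\sum_{s\le t}A_s^2\eta_s^2R_s\Bigr)
 \qquad\text{and}\qquad
 2\,\fH_{\alpha/2}\Bigl(\sigma^2\sum_{s\le t}s^2R_s(\alpha/2)\Bigr).
\]
Suppose also that $\norm{g_t}\le G$ for $t\ge t_0$ and $R_0\le G^2/\mu^2$, and redefine $\kappa\coloneqq1+(G^2+\sigma^2)/\mu^2$. Then $R_t(\alpha)\lesssim\kappa q_t$ under (S1) or (S2), and $U_t(\alpha)\lesssim\kappa'\rho_t$ under (S2).
\end{corollary}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:bounded}}

\subsubsection{Proof of Theorem~\ref{thm:eb}}

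For $r>0$, let
\[
 M_t(r)\coloneqq\prod_{s\le t}\mathbf 1\{c_s<r\}\Bigl(1+\frac{H_s}r\Bigr)e^{-m_s/r},
 \qquad M_{t_0-1}(r)=1 .
\]
The $s$th factor lies in $[0,2e]$ and has conditional mean $\mathbf 1\{c_s<r\}(1+m_s/r)e^{-m_s/r}\le1$. So $M_t(r)$ is a nonnegative supermartingale. Since $\sum_{j\ge1}1/(j(j+1))=1$, Ville's inequality shows that, with probability at least $1-\alpha$,
\begin{equation}
\label{eq:good}
 M_t(2^j)\le j(j+1)/\alpha\qquad\text{for all }j\ge1\text{ and }t\ge t_0 .
\end{equation}

Fix an outcome satisfying \eqref{eq:good} and a time $t$. Write
\[
 v=W_t\vee1,\qquad c=C_t\vee1,\qquad\Gamma=\Gamma_\alpha(v,c),\qquad u=\sqrt{v/\Gamma},
\]
and choose an integer $j$ such that $r=2^j$ lies in $[c+u/2,\,2c+u]$. As $\Gamma\ge\log4>1$, we have
\[
 1<r\le2c+v<2^{k(v)+k(c)+2}.
\]
Hence $1\le j\le k(v)+k(c)+1\le(k(v)+1)(k(c)+1)$, and so $j(j+1)\le p(v)p(c)$. By \eqref{eq:good}, $\log M_t(r)\le\Gamma$.

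Because $r-c\ge u/2>0$, all the indicators in $M_t(r)$ equal $1$, and for $|h|\le c$,
\begin{equation}
\label{eq:log}
 h-r\log\Bigl(1+\frac hr\Bigr)=h^2\int_0^1\frac{\theta\,d\theta}{r+\theta h}\le\frac{h^2}{2(r-c)}\le\frac{h^2}u .
\end{equation}
Summing \eqref{eq:log} over $h=H_s$, $s\le t$, gives
\[
 \overline H_t\le r\log M_t(r)+\frac vu\le(2c+u)\Gamma+\frac vu=2c\Gamma+2\sqrt{v\Gamma}=\fB_\alpha(W_t,C_t).
 \tag*{$\square$}
\]

\subsubsection{Proof of Lemma~\ref{lem:size}}

By monotonicity we may assume that $c=yK\Lambda$ and $v=tc^2$. Since $1\le\Lambda\le2tL$, we have $1\le c\le v\le4t^3y^2K^2L^2$. Also $k(v)+2\le3\log(ev)$. Together with \eqref{eq:llog}, this gives
\begin{equation}
\label{eq:Gamma}
 \Gamma\coloneqq\Gamma_\alpha(v,c)\le\log\frac{81}\alpha+4\llog v
 \lesssim L+\llog K+\llog L+\llog y\lesssim\sqrt y\,L .
\end{equation}
Therefore $\fB_\alpha(v,c)=2c(\sqrt{t\Gamma}+\Gamma)\lesssim\sqrt y\,c\Lambda$ and $\fR_\alpha(v,c)=2c\Gamma\lesssim\sqrt y\,cL$. \qed

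\subsubsection{Proof of Theorem~\ref{thm:dist}}

Let $\zeta_s\coloneqq\inner{x^\star-x_s}{g_s-\nabla f(x_s)}$. Given nonnegative predictable weights $w$, apply Theorem~\ref{thm:eb} with $H_s=w_s\inner{x^\star-x_s}{g_s}$ and $c_s=Gw_s\sqrt{Z_s}$. Here $H_s-m_s=w_s\zeta_s$ and $H_s^2\le w_s^2\norm{g_s}^2Z_s$. Since $\fB_\alpha$ is monotone, the following holds with probability at least $1-\alpha$, for all $t$ and all sequences $R$:
\begin{equation}
\label{eq:noise}
 Z_s\le R_s\ \text{ for }t_0\le s\le t
 \quad\Longrightarrow\quad
 \sum_{s\le t}w_s\zeta_s\le\fB_\alpha\bigl(V_t(w,R),B_t(w,R)\bigr).
\end{equation}

Let $D_s\coloneqq\inner{\nabla f(x_s)}{x_s-x^\star}$. The projection is nonexpansive, so
\begin{equation}
\label{eq:step}
 Z_{s+1}\le\norm{x_s-\eta_sg_s-x^\star}^2=Z_s-2\eta_sD_s+\eta_s^2\norm{g_s}^2+2\eta_s\zeta_s .
\end{equation}
Apply strong convexity at $x_s$ and then at $x^\star$, where $\inner{\nabla f(x^\star)}{x_s-x^\star}\ge0$. This gives
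\begin{equation}
\label{eq:drift}
 D_s\ge f(x_s)-f(x^\star)+\tfrac\mu2Z_s\ge\mu Z_s .
\end{equation}
(As $D_s\le G\sqrt{Z_s}$, it also shows that $R_0=G^2/\mu^2$ is admissible.)

Take $w_s=2A_s\eta_s$. Insert $D_s\ge\mu Z_s$ in \eqref{eq:step}, multiply by $A_s$, and sum using $A_s(1-2\mu\eta_s)=A_{s-1}$:
\[
 A_tZ_{t+1}\le R_0+\sum_{s\le t}A_s\eta_s^2\norm{g_s}^2+\sum_{s\le t}w_s\zeta_s .
\]
On the event \eqref{eq:noise}, if $Z_s\le R_s$ for all $s\le t$, then the right-hand side is at most $A_tR_{t+1}$. Since $Z_{t_0}\le R_{t_0}$, it follows that $Z_t\le R_t$ for all $t\ge t_0$. \qed

\subsubsection{Proof of Proposition~\ref{prop:dist}}

Under (S1), $A_t=\binom t2$, and under (S2), $A_t=\binom{t+1}4$. Thus $K_t\coloneqq4\kappa A_t/t^2$ equals $2\kappa(1-1/t)$ or $\kappa(t-1/t)(t-2)/6$. In both cases $K_t$ is increasing, and for $t\ge t_0$,
\[
 \kappa\le K_t\le\kappa t^2,\qquad G^2A_t\eta_t^2\le K_t,\qquad A_t\le5A_{t-1}.
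\]
By \eqref{eq:R}, the sequence $N_t\coloneqq A_tR_{t+1}$ is nondecreasing for $t\ge t_0-1$. So for any fixed $t\ge t_0$,
\begin{equation}
\label{eq:self}
 B_t^2=\max_{s\le t}\,4\,(G^2A_s\eta_s^2)\,\frac{A_s}{A_{s-1}}\,N_{s-1}\le20K_tN_t .
\end{equation}

Put $L=L_t(\alpha)$, $\Lambda=\sqrt{tL}+L$ and $y=1\vee\bigl(B_t/(K_t\Lambda)\bigr)$. By \eqref{eq:llog}, $\llog K_t\le2L$, so Lemma~\ref{lem:size} applies. As $R_0\le K_t$ and $t\le\Lambda^2$,
\begin{equation}
\label{eq:N}
 N_t\le tK_t+\fB_\alpha(V_t,B_t)\lesssim y^{3/2}K_t\Lambda^2 .
\end{equation}
Substituting \eqref{eq:N} into \eqref{eq:self} gives $y^2\lesssim y^{3/2}$. Hence $y\lesssim1$, and \eqref{eq:N} and Lemma~\ref{lem:size} yield
\[
 R_{t+1}\lesssim\frac{\kappa\Lambda^2}{t^2}\le2\kappa(q_t+q_t^2),\qquad
 \frac{\fR_\alpha(V_t,B_t)}{A_t}\lesssim\frac{\kappa\Lambda L}{t^2}=\kappa(q_t^{3/2}+q_t^2).
\]
The bound on $R_t$ takes the stated form because $q_t\le\frac43q_{t+1}$ and $R_{t_0}\le\kappa\le4\kappa q_{t_0}$. \qed

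\subsubsection{Proof of Theorem~\ref{thm:sub}}

Insert the first inequality of \eqref{eq:drift} in \eqref{eq:step}, and multiply by $s/(2\eta_s)=\mu s(s+1)/4$:
\[
 s\bigl(f(x_s)-f(x^\star)\bigr)\le\frac\mu4\bigl[s(s-1)Z_s-(s+1)sZ_{s+1}\bigr]+\frac{\norm{g_s}^2}\mu+s\zeta_s .
\]
The bracket telescopes, so
\[
 S_t\bar F_t\le\frac{\mu t_0(t_0-1)}4R_0+\frac1\mu\sum_{s\le t}\norm{g_s}^2+\sum_{s\le t}s\zeta_s .
\]
Use Theorem~\ref{thm:dist}, and \eqref{eq:noise} with $w_s=s$, each with $\alpha/2$ in place of $\alpha$. Both events occur with probability at least $1-\alpha$. On their intersection, the last sum is at most $\fB_{\alpha/2}(V_t',B_t')$ for every $t$. \qed

\subsubsection{Proof of Proposition~\ref{prop:sub}}

Fix $t\ge4$, and put $L=L_t'$ and $\Lambda=\sqrt{tL}+L$. Proposition~\ref{prop:dist} gives $s^2R_s(\alpha/2)\lesssim\kappa\Lambda^2$ for $4\le s\le t$. Since $G\sqrt\kappa\le\mu\kappa\le\kappa'$, it follows that $B_t'\lesssim\kappa'\Lambda$. Apply Lemma~\ref{lem:size} with $\alpha/2$, with $K=\kappa'$, and with a universal constant $y$:
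\[
 \fB_{\alpha/2}(V_t',B_t')\lesssim\kappa'\Lambda^2,\qquad
 \fR_{\alpha/2}(V_t',B_t')\lesssim\kappa'\Lambda L .
\]
The other two terms in the bracket of \eqref{eq:U} add up to at most $tG^2/\mu\le\kappa'\Lambda^2$. Dividing by $S_t=t(t+1)/2-6\ge t^2/4$ proves both claims. \qed

\subsection{Proofs of Section~\ref{sec:ext}}

\subsubsection{Proof of Corollary~\ref{cor:mb}}

(i) Give $M_t(r)$ one factor for each increment $H_s^{(i)}$. By conditional independence, the product of the $b$ factors at time $s$ has conditional mean at most $1$. So \eqref{eq:good} holds, and the rest of the proof of Theorem~\ref{thm:eb} is pathwise and unchanged.

(ii) Apply (i) to $H_s^{(i)}=w_s\inner{x^\star-x_s}{g_s^{(i)}}$. Define $\zeta_s$ using $\bar g_s$. The centered increments at time $s$ then sum to $bw_s\zeta_s$, and $\sum_i(H_s^{(i)})^2\le w_s^2\,b\lambda_{\max}(\widehat\Sigma_s)Z_s$. This gives \eqref{eq:noise} with the stated substitutions. That implication is the only probabilistic input to Theorems~\ref{thm:dist} and~\ref{thm:sub}. \qed

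\subsubsection{Proof of Corollary~\ref{cor:subg}}

Coverage follows from ordinary stitching, as in \cite{HRMS,ALBJ}. For predictable weights $w$, let $X_t=\sum_{s\le t}w_s\zeta_s$ and $Q_t=\sigma^2\sum_{s\le t}w_s^2Z_s$. Condition \eqref{eq:subg} extends to predictable $a$ by discretization and Fatou's lemma. Hence $\exp(X_t/r-Q_t/(2r^2))$ is a supermartingale for each $r>0$. For $j\ge0$, set
\[
 d_j=\log\frac{(j+1)(j+2)}\alpha,\qquad r_j=\sqrt{2^{j-1}/d_j}.
\]
By Ville's inequality, with probability at least $1-\alpha$ we have $X_t\le r_jd_j+Q_t/(2r_j)$ for all $j$ and $t$. The choice $j=k(Q_t)$ satisfies $Q_t\le2^j\le2(Q_t\vee1)$, so
\[
 X_t\le2\sqrt{2^{j-1}d_j}\le2\,\fH_\alpha(Q_t).
\]
Take $w_s=A_s\eta_s$ and double this inequality, or take $w_s=s$. Since $\fH_\alpha$ is nondecreasing, we obtain the two versions of \eqref{eq:noise} needed in the proofs of Theorems~\ref{thm:dist} and~\ref{thm:sub}.

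For the rates, use $\sqrt{G^2+\sigma^2}$ in place of $G$ in $B_t$ and $B_t'$. The two arguments of $\fH$ are then at most $tB_t^2$ and $t(B_t')^2$. Redefine $\Lambda=\sqrt{tL}$. The estimate \eqref{eq:Gamma} used only $1\le\Lambda\le2tL$, so under the hypotheses of Lemma~\ref{lem:size},
\[
 \fH_\alpha(v)\le yK\Lambda\sqrt{t\,\Gamma_\alpha(v,c)}\lesssim y^{3/2}K\Lambda^2 .
\]
This is the bound that Lemma~\ref{lem:size} provided for $\fB_\alpha$. The proofs of Propositions~\ref{prop:dist} and~\ref{prop:sub}, with their respective choices of $L$, therefore give $R_{t+1}\lesssim\kappa\Lambda^2/t^2$ and $U_t\lesssim\kappa'\Lambda^2/t^2$. Now $\Lambda^2/t^2=L/t$, and the claimed rates follow. \qed

\end{document}
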